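# A Zero–One Law for Rare Events under Generic Moment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Condition $n$ independent trials with $m+1$ possible outcomes on $d<m$ sample moments lying within $\delta_n$ of prescribed targets, where $n\delta_n$ is nonincreasing. For any nondegenerate analytic statistic, and almost all outcome values and targets, we show that the weak law for rare events holds if and only if $\sum n^{-m-1}\delta_n^{-d}$ converges. If the series diverges and $n^m\delta_n^d\not\to0$, every positive distribution with the prescribed moments is a subsequential limit. For almost all outcome values and targets we also find the threshold for Gaussian fluctuations and, under strictly binding inequality constraints, the sharp rate of convergence of the most probable empirical distribution.

---

The weak law of Brown and Smith [1986] gives relative entropy minimization a meaning in terms of frequencies: an empirical distribution conditioned to lie in a convex set approaches the minimizer. One step of their proof takes for granted that, for every large $n$, the set contains a possible empirical distribution near the minimizer. This is true of sets with an interior. For sets defined by equations it is an arithmetic question, and typical equations admit no empirical distribution at all. The usual remedy is to impose the equations with a tolerance $\delta_n\to0$. We ask how small that tolerance can be.

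With finitely many outcomes, rounding shows that $C/n$ suffices. On general sample spaces, Cattiaux and Gozlan [2007] obtained $C/\sqrt n$ for vector statistics and $C/n$ for real ones, and raised the question of optimality. Oikonomou and Grünwald [2016] gave explicit sample sizes for a given tolerance. We know of no earlier determination of the threshold for statistics that are not lattice valued.

We find this threshold for almost all outcome values and targets. Consider a die with six generic numbers on its faces, conditioned on a generic value of the sample mean. With tolerance $n^{-5}(\ln n)^{\gamma}$, the weak law holds if $\gamma>1$. If $\gamma=1$, every positive distribution with the right mean is the limit along some subsequence. No choice of faces makes a tolerance of order $n^{-5}$ work on a set of targets of positive measure. Gaussian fluctuations are lost much earlier, at $n^{-3}\ln n$.

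## 1. Relative Entropy Minimization with a Tolerance

Let $S$ be the set of strictly positive probability vectors $(\nu_0,\dots,\nu_m)$, and let $I(\nu,p)=\sum\nu_i\ln(\nu_i/p_i)$. Each trial gives outcome $a_i$ with probability $p_i$, where $p\in S$, and $V^n$ is the empirical distribution of $n$ independent trials. Its possible values are called *types*.

Fix $1\le d<m$ and put $\ell=m-d$. The statistic is a real analytic map $f:U\to\mathbb R^d$, on a connected open set $U\subseteq\mathbb R^k$, whose image lies in no hyperplane. Examples are the identity on $\mathbb R^d$ and the power moments $f(a)=(a,a^2,\dots,a^d)$. For outcome values $a=(a_0,\dots,a_m)\in U^{m+1}$ write $Ax=\sum x_if(a_i)$. We always assume that the points $f(a_i)$ affinely span $\mathbb R^d$, as they do for almost every $a$.

A target $b\in\mathbb R^d$ is *feasible* if $\Lambda=\{\nu\in S:A\nu=b\}$ is nonempty. The feasible targets form an open set. The minimizer of $I(\cdot,p)$ on the closure of $\Lambda$ has the familiar form
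$$\nu_i^*=p_i\exp(\lambda_0+\lambda\cdot f(a_i)),$$
and $\nu^*$ and $\lambda$ are smooth functions of $b$.

Let $|\cdot|$ be the maximum norm. Given $\delta_n>0$ **with $n\delta_n$ nonincreasing**, set
$$\Lambda_n=\{\nu\in\bar S:|A\nu-b|\le\delta_n\}.$$
We say that *the weak law holds* if $P(V^n\in\Lambda_n)>0$ for all large $n$ and
$$\lim_{n\to\infty}P(|V^n-\nu^*|\ge\varepsilon\mid V^n\in\Lambda_n)=0\quad\text{for all }\varepsilon>0 .$$
Limit theorems of this kind go back to Vasicek [1980], Van Campenhout and Cover [1981] and Csiszár [1984].

The letters $c,C$ denote positive constants independent of $n$. The first two lemmas are standard, and the first is the argument of Brown and Smith.

**Lemma 1:** Suppose that, along a sequence of $n$, there are types in $\Lambda_n$ converging to $\nu$. Suppose also that every other limit point $\nu'$ of types in these sets has $I(\nu',p)>I(\nu,p)$. Then $V^n\to\nu$ in conditional probability along the sequence.

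**Proof:** Every type $\mu$ satisfies
$$(n+1)^{-m-1}e^{-nI(\mu,p)}\le P(V^n=\mu)\le e^{-nI(\mu,p)}\tag{1}$$
(Cover and Thomas [2006], Chapter 11). Given $\varepsilon>0$, compactness gives $c>0$ such that, for large $n$, all types in $\Lambda_n$ at distance at least $\varepsilon$ from $\nu$ have relative entropy at least $I(\nu,p)+c$. There are at most $(n+1)^m$ of them, so their conditional probability is at most $e^{-cn+o(n)}$. ■

**Lemma 2:** For a type $x/n$ put $w=x-n\nu^*$. There are constants $c_n$ such that
$$-\ln P(nV^n=x)=c_n+\lambda\cdot(Ax-nb)+\Phi_n(w),$$
where, for large $n$, $\Phi_n(w)\ge (c|w|^2-C)/n$ for all types, and
$$\Phi_n(w)=\sum_i\frac{w_i^2}{2n\nu_i^*}+O\Big(\frac{1+|w|}{n}+\frac{|w|^3}{n^2}\Big)\quad\text{for }|w|\le cn.$$

**Proof:** Changing the trial distribution from $p$ to $\nu^*$ produces the term $nI(\nu^*,p)+\lambda\cdot(Ax-nb)$. For $|w|\le cn$, Stirling's formula gives
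$$\Phi_n(w)=nI(x/n,\nu^*)+\tfrac12\sum\ln(x_i/n\nu_i^*)+O(1/n),$$
which implies both claims there. For larger $w$, (1) gives $\Phi_n(w)\ge cn-C\ln n$. ■

## 2. A Lattice Description of the Constraint

Number the outcomes so that $f(a_0),\dots,f(a_d)$ are affinely independent. Let $G$ have columns $f(a_i)-f(a_0)$ for $1\le i\le d$. Let $M$ have columns $G^{-1}(f(a_i)-f(a_0))$ for $i>d$, and put $\beta=G^{-1}(b-f(a_0))$.

Write an integer vector with coordinate sum $n$ as $x=(x_0,u,y)$, with $u\in\mathbb Z^d$ and $y\in\mathbb Z^\ell$. Then $Ax-nb=G(u+My-n\beta)$. If $y(\nu)$ denotes the last $\ell$ coordinates of $\nu\in\Lambda$, then
$$|y-ny(\nu)|\le|x-n\nu|\le C\big(|Ax-nb|+|y-ny(\nu)|\big).\tag{2}$$

We use two scales: a positive nonincreasing sequence $\tau_n$, and $\sigma_n=n^\alpha(\ln n)^\gamma$ with $\alpha>0$ and $\gamma\ge0$. Given a smooth centering function $g(\beta)$, represent $x$ by
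$$(z,Y)=\Big(\frac{u+My-n\beta}{\tau_n},\ \frac{y-ng(\beta)}{\sigma_n}\Big).$$
When $\tau_n=n\delta_n$, a type lies in $\Lambda_n$ exactly when $|Gz|\le1$. The points $(z,Y)$ form a translate $\Gamma_n$ of a lattice $L_n\subset\mathbb R^m$ of determinant $1/D_n$, where
$$D_n=\sigma_n^\ell\tau_n^d .$$
The dual lattice, consisting of the vectors having integer inner product with all of $L_n$, is
$$L_n^*=\{(\tau_nq,\ \sigma_n\theta_h):h=(q,r)\in\mathbb Z^d\times\mathbb Z^\ell\},\qquad\theta_h=r-M^Tq .$$

Everything will depend on the series
$$\sum_n\frac1{nD_n}.\tag{3}$$
We have $D_{n'}\le CD_n$ for $n\le n'\le2n$, so (3) converges exactly when $\sum_j1/D_{2^j}$ does.

The closest arithmetic result is due to Kleinbock and Wadleigh [2019]. They found this series criterion for uniform inhomogeneous approximation when $M$ is generic among *all* matrices. For $f$ the identity, the convergence half of Theorem 1 below is essentially a consequence of their theorem. For a general statistic, $M$ can be confined to a submanifold of measure zero, and we also need dual vectors in a prescribed position. We therefore argue directly. Lemma 5 adapts the method of regular systems of Baker and Schmidt [1970] and Beresnevich [1999].

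Write $\min(L)$ for the norm of a shortest nonzero vector of a lattice, and $\operatorname{cov}(L)$ for its covering radius. We use four classical facts. For the first two see Cassels [1959].

* (F1) $\operatorname{cov}(L)\min(L^*)\le C_m$.
* (F2) If $\min(L)\ge1$, then $\operatorname{cov}(L)\le C_m\det L$.
* (F3) If $\sum P(E_j)=\infty$, then $P(\limsup E_j)\ge\limsup_J(\sum_{j\le J}P(E_j))^2/\sum_{i,j\le J}P(E_i\cap E_j)$ (Kochen and Stone [1964]).
* (F4) A measurable set that fills at least a fixed positive proportion of every cube in an open region has full measure there, by Lebesgue's density theorem.

We first reduce to one real parameter for each outcome. There are $v_0,\dots,v_m\in\mathbb R^k$ such that, for $a$ in an open set of full measure, any $d+1$ of the points $f(a_i)$ are affinely independent and any $d$ of the vectors $f'(a_i)v_i$ are linearly independent. Indeed, each requirement says that a determinant, analytic in $(a,v)$, is nonzero. None of these determinants vanishes identically, because $f(U)$ lies in no hyperplane and hence the directional derivatives of $f$ span $\mathbb R^d$. Fubini's theorem then supplies the $v_i$.

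By Fubini's theorem again, it is enough to fix $a$ in this open set and prove our almost everywhere statements for the outcomes $a_i+t_iv_i$, with $t$ in a small cube $B_0\subset\mathbb R^{m+1}$ about the origin. Put $\varphi_i(t_i)=f(a_i+t_iv_i)$. Write $t=(t',t'')$, where $t''$ consists of the last $\ell$ coordinates. If $B_0$ is small enough, continuity gives the following.

* (a) For any $d+1$ indices, the norm of the gradient of an affine function on $\mathbb R^d$ is comparable to the largest difference of its values at the corresponding points $\varphi_i(t_i)$, uniformly on $B_0$.
* (b) For each $\xi\in\mathbb R^d$, all but at most $d-1$ indices $i$ satisfy $|\xi\cdot\varphi_i'|\ge c|\xi|$ throughout $B_0$.
* (c) The $i$th coordinate of $\theta_h$ depends on $t''$ only through $t_i''$. There are constants $c_1\le1$ and $C_1$, and a unit vector $q_0$, such that its derivative in $t_i''$ has absolute value at most $C_1|q|$, and at least $c_1T$ whenever $|q-Tq_0|\le c_1T$.

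For (c), choose $q_0$ orthogonal to none of the vectors $G^{-1}\varphi_i'$ at $t=0$.

Call $t$ *$(Q,\psi)$-free* if no integer vector $h=(q,r)\ne0$ has $|q|\le Q$ and $|\theta_h(t)|\le\psi$.

**Lemma 3:** There are $C_0,\psi_0>0$ such that, for every cube $B\subseteq B_0$ of side $s\le 1$, every $Q>0$ and every $\psi\le\psi_0$, the proportion of $B$ that is not $(Q,\psi)$-free is at most $C_0\psi^\ell(Q^d+s^{-m})$.

**Proof:** Suppose $h=(h_1,\dots,h_m)$ shows that $t$ is not free, and set $h_0=0$. Taking $\psi_0<1$ ensures $q\ne0$. The affine function $H(\cdot)=q\cdot G^{-1}(\,\cdot-\varphi_0)$ satisfies $|H(\varphi_i)-h_i|\le\psi$ for all $i$, and its gradient $\xi$ has $|\xi|\asymp|q|$.

Choose a set $J$ of $d+1$ indices containing the exceptions in (b) for $\xi$, and let $i_0=\min J$. Let $\tilde H$ be the affine function with $\tilde H(\varphi_i)=h_i-h_{i_0}$ for $i\in J$. By (a), its gradient is $\tilde\xi=\xi+O(\psi)$. If $\psi_0$ is small, the integer vector $\tilde q=(h_i-h_{i_0})_{i\in J\setminus\{i_0\}}$ satisfies $|\tilde q|\asymp|\tilde\xi|$ and $0<|\tilde q|\le CQ$. Moreover, for each $i\notin J$,
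$$\operatorname{dist}(\tilde H(\varphi_i(t_i)),\mathbb Z)\le C\psi,\qquad|\tilde\xi\cdot\varphi_i'|\asymp|\tilde q|\ \text{ throughout }B_0.\tag{4}$$

Now fix $J$, $\tilde q$ and $(t_i)_{i\in J}$. These determine $\tilde H$. Conditions (4) confine each of the remaining $\ell$ coordinates to at most $C(s|\tilde q|+1)$ intervals of length $C\psi/|\tilde q|$. The proportion in question is therefore at most
$$C\psi^\ell\sum_{0<|\tilde q|\le CQ}\Big(1+\frac1{s|\tilde q|}\Big)^\ell\le C\psi^\ell(Q^d+s^{-d-\ell}),$$
as one sees by splitting the sum at $|\tilde q|=1/s$. ■

**Lemma 4:** If (3) converges, then $\operatorname{cov}(L_n)\to0$ for almost every $a$.

**Proof:** Fix an integer $R$. If $\min(L_n^*)\le R$ for some $n\in[2^j,2^{j+1}]$, then $t$ is not $(R/\tau_{2^{j+1}},R/\sigma_{2^j})$-free. By Lemma 3, for large $j$ such $t$ have measure $O(1/D_{2^{j+1}}+\sigma_{2^j}^{-\ell})$, which is summable. The Borel–Cantelli lemma gives $\min(L_n^*)\to\infty$ almost everywhere. Now apply (F1). ■

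**Lemma 5:** Suppose that (3) diverges and $\limsup D_n>0$. Then almost every $a$ has the following property. For every $\omega\in\mathbb R^\ell$ and $\varepsilon>0$, there is an infinite set $\mathcal N(\omega,\varepsilon)$ of integers $n$ along which $\min(L_n^*)$ is bounded away from zero and $L_n^*$ contains a vector within $\varepsilon$ of $(0,\omega)$.

**Proof:** It suffices to treat one rational pair $(\omega,\varepsilon)$ with $\varepsilon\le1$.

*Choice of scales.* There are integers $n_j$ with
$$n_{j+1}\ge2n_j,\qquad\inf_j D_{n_j}>0,\qquad\sum_j1/D_{n_j}=\infty.$$
If $D_n\to\infty$, take $n_j=2^j$. Otherwise $\liminf D_n<\infty$, $\limsup D_n>0$ and $D_{n+1}\le CD_n$. Hence $D_n$ returns infinitely often to a compact subinterval of $(0,\infty)$, and we select the $n_j$ among those times. From now on write $\sigma_j,\tau_j,D_j$ for the values at $n_j$. Divergence of (3) forces $\tau_j\to0$.

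Choose $\kappa>0$ with $C_0\kappa^\ell\le1/4$. Put $K=C_m\kappa^{-\ell}$, and take
$$R\ge\max\{K,\ 2C_1(K+1)\}/c_1 .$$
For a small constant $\zeta>0$ define
$$Q_j=\frac\zeta{\tau_j},\qquad\psi_j=\kappa Q_j^{-d/\ell},\qquad\rho_j=\frac{\psi_j}{2C_1Q_j},\qquad\tilde\rho_j=\frac1{\sigma_jQ_j}.$$
Since $\sigma_j\psi_j=\kappa(D_j/\zeta^d)^{1/\ell}$, we can fix $\zeta$ so that $2R\zeta\le\varepsilon$ and $\sigma_j\psi_j\ge|\omega|+1$ for all $j$. Note that $\psi_j,\rho_j\to0$, and
$$(\tilde\rho_j/\rho_j)^\ell\asymp1/D_j,\qquad\tilde\rho_j/\tilde\rho_i\le2^{-\alpha(j-i)}\quad(i\le j).\tag{5}$$

Let $E_j$ be the set of $(Q_j,\psi_j/2)$-free points $t\in B_0$ for which some integer vector $h$ satisfies
$$|q-RQ_jq_0|\le c_1RQ_j,\qquad|\sigma_j\theta_h(t)-\omega|\le\varepsilon.\tag{6}$$
For $t\in E_j$, the lattice $L_{n_j}^*$ has minimum at least $\min(\zeta,1/2)$ and contains a vector within $\varepsilon$ of $(0,\omega)$. So we must show that $\limsup E_j$ has full measure.

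Fix a cube $B\subseteq B_0$ of side $s$, and let $P_B$ be the uniform distribution on it. The constants below do not depend on $B$, although the indices must be large in terms of $B$.

*A lower bound.* Let $B'$ be the concentric cube of side $s/2$. By Lemma 3, at least half of $B'$ is $(Q_j,\psi_j)$-free. At such a point $t$, the lattice $\{(q/Q_j,\theta_h/\psi_j)\}$ has determinant $\kappa^{-\ell}$ and minimum at least $1$. By (F2) there is an $h$ with
$$|q-RQ_jq_0|\le KQ_j\le c_1RQ_j,\qquad|\theta_h(t)|\le K\psi_j .$$

Keep $t'$ fixed and move $t''$ by at most $\rho_j$. For every integer vector whose first block has norm at most $Q_j$, the corresponding $\theta$ changes by at most $\psi_j/2$. All these nearby points are therefore $(Q_j,\psi_j/2)$-free.

For the chosen $h$, each coordinate of $\theta_h$ is monotone in its own variable, with slope between $c_1RQ_j$ and $2C_1RQ_j$ in absolute value. It moves by at least $(K+1)\psi_j$ in each direction, and so covers $[-\psi_j,\psi_j]$. Hence the nearby $t''$ satisfying (6) have measure at least $c\tilde\rho_j^\ell$.

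Integrate this estimate over the free points of $B'$. Each point of $E_j\cap B$ is counted with weight at most $(2\rho_j)^\ell$, so
$$P_B(E_j)\ge c(\tilde\rho_j/\rho_j)^\ell\ge c/D_j.\tag{7}$$

*An upper bound for intersections.* Fix $t'$, and consider a cube of side $\rho_j$ in the variables $t''$ that contains a point $t$ of $E_j$. Any $h$ satisfying (6) somewhere in this cube has $|q|\le2RQ_j$ and $|\theta_h(t)|\le(R+1)\psi_j$. Because $t$ is $(Q_j,\psi_j/2)$-free, the points $(q/Q_j,\theta_h(t)/\psi_j)$ are $1/2$-separated, and there are at most $C$ such $h$. By (c), each of them confines $t''$ to a cube of side $C\tilde\rho_j$.

Thus, for fixed $t'$, the part of $E_j$ in any cube of side $s_1$ is covered by $C(s_1/\rho_j+1)^\ell$ cubes of side $C\tilde\rho_j$. Apply this first to $E_i$ in $B$, and then to $E_j$ in each resulting cube. With (5) we obtain, for $i\le j$,
$$P_B(E_i\cap E_j)\le C\rho_i^{-\ell}\Big(\frac{\tilde\rho_i}{\rho_j}+1\Big)^\ell\tilde\rho_j^\ell\le\frac C{D_i}\Big(\frac1{D_j}+2^{-\alpha\ell(j-i)}\Big).\tag{8}$$

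Since $\sum1/D_j=\infty$, inequalities (7), (8) and (F3) give $P_B(\limsup E_j)\ge c$. Now apply (F4). ■

The last lemma brings in the target.

**Lemma 6:** Fix $a$, a smooth $g$ on an open set $O\subseteq\mathbb R^d$, and an open ball $\Omega\subset\mathbb R^m$. Suppose $\min(L_n^*)$ is bounded away from zero along an infinite set $\mathcal N$. Then for almost every $\beta\in O$, the set $\Gamma_n$ meets $\Omega$ for infinitely many $n\in\mathcal N$.

**Proof:** Take a smooth $\chi\ge0$ supported in $\Omega$ with integral $1$. Poisson summation gives
$$F_n(\beta):=\frac1{D_n}\sum_{v\in\Gamma_n}\chi(v)=\sum_h\hat\chi(\tau_nq,\sigma_n\theta_h)\,e^{-2\pi in(q\cdot\beta+\theta_h\cdot g(\beta))}.$$
The dual lattices are uniformly separated and $\hat\chi$ decays rapidly. Hence $0\le F_n\le C$, and the dual vectors of norm greater than $R$ contribute an amount that tends to zero as $R\to\infty$, uniformly in $\beta$ and $n\in\mathcal N$.

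A nonzero dual vector of norm at most $R$ has $|\theta_h|\le R/\sigma_n\to0$, so $q\ne0$ for large $n$. Fix a closed cube $B\subset O$, and integrate by parts in a coordinate where $q$ has largest absolute value. The average over $B$ of the corresponding exponential is $O(1/n)$.

The average of $F_n$ over $B$ therefore tends to $1$. So $\{F_n>0\}$ fills at least $1/(2C)$ of $B$ for all large $n\in\mathcal N$, and the same is true of the upper limit of these sets. Apply (F4). ■

## 3. The Thinnest Tolerance for the Weak Law

In this section $\tau_n=n\delta_n$, $\sigma_n=n$ and $g=0$, so that $D_n=n^m\delta_n^d$. Up to a constant, $D_n$ is the number of types that the volume of $\Lambda_n$ would predict.

**Theorem 1 (Zero–One Law):** Let $f$ be as in Section 1 and let $n\delta_n$ be nonincreasing. For almost every $a\in U^{m+1}$ the following hold.

(i) If $\sum n^{-m-1}\delta_n^{-d}<\infty$, the weak law holds for every feasible $b$ and every $p\in S$.

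(ii) If the series diverges, then for almost every feasible $b$ the weak law fails for every $p\in S$. More precisely, for almost every feasible $b$:

* If $\limsup n^m\delta_n^d>0$, then for every $p\in S$ and **every** $\nu\in\Lambda$ there is a sequence of $n$ along which $P(V^n\in\Lambda_n)>0$ and $V^n\to\nu$ in conditional probability.
* If $n^m\delta_n^d\to0$, then $P(V^n\in\Lambda_n)=0$ for infinitely many $n$.

**Proof:** (i) By Lemma 4 there are points of $\Gamma_n$ tending to $(0,y(\nu^*))$. By (2) they represent, for large $n$, types in $\Lambda_n$ tending to $\nu^*$. All limit points of types in $\Lambda_n$ lie in $\bar\Lambda$, so Lemma 1 applies.

(ii) The targets for which $\Lambda_n$ contains a type have measure at most $(n+1)^m(2\delta_n)^d$. If $D_n\to0$, Fatou's lemma gives the claim.

Suppose then that $\limsup D_n>0$. Take $a$ as in Lemma 5. Apply Lemma 6 to every $\mathcal N(\omega,\varepsilon)$ with rational parameters and every rational ball. This excludes a null set of targets. Fix any other feasible $b$, together with $p\in S$ and $\nu\in\Lambda$.

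Parametrize $\Lambda$ by its last $\ell$ coordinates. Let $\omega$ be a positive multiple of the gradient of $I(\cdot,p)$ at $\nu$ in these coordinates, scaled so that $\sum|\omega_i|\le1/2$. A diagonal choice gives a sequence of $n$ with

* vectors $(\eta_n,\omega_n)\in L_n^*$ tending to $(0,\omega)$, and
* points of $\Gamma_n$ tending to $(0,y(\nu))$.

The latter represent types $\nu^n\in\Lambda_n$ tending to $\nu$.

Let $\mu^n$ be any type in $\Lambda_n$. The points representing $\mu^n$ and $\nu^n$ differ by a vector of $L_n$ whose first block $\Delta z$ is bounded. Hence
$$\eta_n\cdot\Delta z+\omega_n\cdot\big(y(\mu^n)-y(\nu^n)\big)$$
is an integer of absolute value at most $1/2+o(1)$. For large $n$ it is zero.

Every limit point $\nu'$ of such types therefore lies in $\bar\Lambda$ and satisfies $\omega\cdot(y(\nu')-y(\nu))=0$. The derivative of $I(\cdot,p)$ at $\nu$ in the direction of $\nu'$ vanishes. Strict convexity gives $I(\nu',p)>I(\nu,p)$ unless $\nu'=\nu$, and Lemma 1 finishes the proof. ■

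For $\delta_n=n^{-m/d}(\ln n)^\gamma$ the dividing value is $\gamma=1/d$. Special outcome values can remove the logarithm, but for typical targets they cannot improve the power.

**Theorem 2 (Lower Bound):** Let $a$ be any outcome values for which the $f(a_i)$ affinely span $\mathbb R^d$, and fix $p\in S$. If $\liminf n^m\delta_n^d<\infty$, the weak law fails for almost every feasible $b$.

For $d=1$ and $f(a)=a$ this is best possible. With $a_0=0$ and $a_i=2^{(i-1)/m}$ for $1\le i\le m$, the weak law holds for all $p$ and all feasible $b$ whenever $n^m\delta_n\to\infty$.

**Proof:** Cover a closed cube of feasible targets by $C\varepsilon^{-d}$ subcubes of side at most $\varepsilon$. On each of them $\nu^*(b)$ varies by at most $C\varepsilon$. So, for large $n$, at most $C(\varepsilon n)^m$ types lie within $\varepsilon$ of one of its values there. A given type belongs to $\Lambda_n$ for a set of targets of measure $(2\delta_n)^d$.

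The targets in our cube for which $\Lambda_n$ contains a type within $\varepsilon$ of $\nu^*(b)$ thus have measure at most $C\varepsilon^\ell D_n$. The weak law requires such a type for all large $n$. By Fatou's lemma it holds on a set of measure at most $C\varepsilon^\ell\liminf D_n$, and $\varepsilon$ is arbitrary.

In the example $\ell=m-1$, and $u+My=u+\sum_{i=1}^{\ell}y_i2^{i/m}$ is an algebraic integer, nonzero when $(u,y)\ne0$. Let $T\ge1$. If $|y|\le T$ and $|u+My|\le1$, its images under the other $\ell$ embeddings of $\mathbb Q(2^{1/m})$ are $O(T)$. Its norm is a nonzero integer, so $|u+My|\ge cT^{-\ell}$.

The lattice $\{(T^\ell(u+My),y/T)\}$ therefore has determinant $1$ and minimum at least $c$. By (F2), after scaling, its covering radius is at most a constant $K$. Taking $T=\varepsilon n/K$ gives an $x$ with
$$|y-ny(\nu^*)|\le\varepsilon n,\qquad|Ax-nb|\le K^m(\varepsilon n)^{-\ell}.$$
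For small $\varepsilon$ and large $n$, $x/n$ is a type within $C\varepsilon$ of $\nu^*$. It lies in $\Lambda_n$ once $n^m\delta_n\ge K^m\varepsilon^{-\ell}$. Apply Lemma 1. ■

Cattiaux and Gozlan remark that their examples of failure, at tolerance $c/n$, condition on events of probability zero. The example above fails without that defect, at a smaller tolerance. Fix $p$ and a compact interval of feasible targets, and let $\delta_n=Cn^{-m}$ with $C$ large. The proof shows that the event has positive probability for all large $n$, yet the weak law fails for almost every target in the interval.

## 4. Fluctuations and the Correspondence Property

Let $W=\{w:\sum w_i=0,\ Aw=0\}$. We say that *the Gaussian law holds* if $P(V^n\in\Lambda_n)>0$ for all large $n$ and the conditional law of $\sqrt n(V^n-\nu^*)$ converges to the law on $W$ with density proportional to $\exp(-\sum w_i^2/2\nu_i^*)$. This implies that $2nI(V^n,\nu^*)$ is asymptotically chi-square with $\ell$ degrees of freedom, as in the concentration theorem of Jaynes [1982].

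**Theorem 3 (Gaussian Law):** Let $f$ be as in Section 1 and let $n\delta_n$ be nonincreasing. For almost every $a$, every feasible $b$ and every $p\in S$, the Gaussian law holds if and only if
$$\sum_n n^{-1-(m+d)/2}\,\delta_n^{-d}<\infty .$$

**Proof:** Take $\tau_n=n\delta_n$, $\sigma_n=\sqrt n$ and $g=y(\nu^*)$. The displayed series is then (3). Let $w(Y)$ be the vector of $W$ with last coordinates $Y$. On $\Lambda_n$ we have $\sqrt n(V^n-\nu^*)=w(Y)+O(n^{-1/2})$.

Suppose the series converges. By Lemma 2, the conditional law gives the point $(z,Y)\in\Gamma_n$ a weight proportional to
$$\mathbf 1\{|Gz|\le1,\ x\ge0\}\exp\big(-\tau_n\lambda\cdot Gz-\Phi_n(x-n\nu^*)\big).$$
Extend this weight to a function constant on each Voronoi cell of $\Gamma_n$. The cells have equal volumes, and their diameters tend to zero by Lemma 4.

The resulting functions vanish outside a bounded set of $z$ and are dominated by $Ce^{-c|Y|^2}$. With $\tau_\infty=\lim\tau_n$, they converge almost everywhere to
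$$\mathbf 1\{|Gz|\le1\}\,e^{-\tau_\infty\lambda\cdot Gz}\exp\Big(-\sum w_i(Y)^2/2\nu_i^*\Big).$$
Dominated convergence gives the Gaussian law.

Suppose the series diverges. Replacing $\tau_n$ by $\max(\tau_n,n^{-\ell/(2d)})$ replaces $D_n$ by $\max(D_n,1)$, and the dyadic form of (3) still diverges. Apply Lemma 5 to this larger scale with a fixed $\omega\ne0$. Returning to $\tau_n$ only shrinks the first block of each dual vector. So along a subsequence there are $(\eta_n,\omega_n)\in L_n^*$ tending to $(0,\omega)$.

The quantity $\eta_n\cdot z+\omega_n\cdot Y$ is constant modulo $1$ on $\Gamma_n$, and $z$ is bounded on $\Lambda_n$. If the event has positive probability for all large $n$, it follows that
$$\big|E(e^{2\pi i\omega_n\cdot Y}\mid V^n\in\Lambda_n)\big|\to1$$
along the subsequence. This rules out a nondegenerate Gaussian limit for $Y$. ■

We end with a constraint that does not depend on $n$, the polytope
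$$\Lambda^+=\{\nu\in\bar S:A\nu\ge b\},$$
where the inequality is coordinatewise. Call a feasible $b$ *strictly binding* if every coordinate of $\lambda$ is positive. Then $\nu^*$ also minimizes $I(\cdot,p)$ on $\Lambda^+$.

Let $\hat\nu^n$ be a most probable type in $\Lambda^+$. The correspondence property of Jaynes [1968], from which Brown and Smith start, identifies $\hat\nu^n$ with $\nu^*$ in the limit; Grendár [2008] surveys results of this kind. The next theorem shows how accurate the identification is.

**Theorem 4 (Rate of Correspondence):** Let $f$ be as in Section 1. For almost every $a$, every $p\in S$ and almost every strictly binding $b$,
$$\limsup_{n\to\infty}\frac{n^{m/(m+d)}}{(\ln n)^\gamma}\,|\hat\nu^n-\nu^*|=\begin{cases}0,&\gamma>1/(m+d),\\ \infty,&\gamma\le1/(m+d).\end{cases}$$

**Proof:** It suffices to consider rational $\gamma\ge1/(m+d)$. Take $\sigma_n=n^{d/(m+d)}(\ln n)^\gamma$, $\tau_n=\sigma_n^2/n$ and $g(\beta)=y(\nu^*(b))$. Then $\tau_n$ eventually decreases, which is all the lemmas need, and $D_n=(\ln n)^{\gamma(m+d)}$.

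Types in $\Lambda^+$ have $Gz\ge0$. For these put $\Psi=(-\ln P(nV^n=x)-c_n)/\tau_n$. Lemma 2 and the positivity of $\lambda$ give
$$c(|z|+|Y|^2)-o(1)\le\Psi\le C(|z|+|Y|^2)+o(1).\tag{9}$$
The lower bound is uniform over all these types, and the upper bound is uniform on bounded sets of $(z,Y)$. Let $(\hat z,\hat Y)$ represent $\hat\nu^n$, which minimizes $\Psi$.

If $\gamma>1/(m+d)$, Lemma 4 supplies points of $\Gamma_n$ with $Gz>0$ tending to the origin. By (9), $(\hat z,\hat Y)\to0$. By (2), $|\hat\nu^n-\nu^*|=o(\sigma_n/n)$.

If $\gamma=1/(m+d)$, the series (3) diverges. Fix an integer $R\ge1$ and a small rational $\varepsilon>0$. Let $e_1$ be the first coordinate vector of $\mathbb R^\ell$, and choose $z_0$ with $Gz_0=(1,\dots,1)$. By Lemmas 5 and 6, for almost every $b$ there are infinitely many $n$ for which

* $L_n^*$ has a vector within $\varepsilon$ of $(0,e_1/(2R))$, and
* $\Gamma_n$ has a point within $\varepsilon$ of $(z_0,Re_1)$.

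For large $n$ the second point represents a type in $\Lambda^+$. So (9) gives $|\hat z|+|\hat Y|^2\le CR^2$, with $C$ independent of $\varepsilon$. Pairing the dual vector with the difference of the two points of $\Gamma_n$ yields
$$\frac{\hat Y_1-R}{2R}+O(\varepsilon R^2)\in\mathbb Z.$$
For small $\varepsilon$ this is impossible if $|\hat Y_1|\le R/2$. Hence $|\hat\nu^n-\nu^*|\ge R\sigma_n/(2n)$ infinitely often, and $R$ is arbitrary. ■

The lower bounds in Theorems 1, 3 and 4 share a cause. At certain sample sizes, an integer combination of the counts nearly coincides with a real combination of the sample moments. Since the former must be an integer, precise knowledge of the moments imposes a further constraint that is absent from $\Lambda$. For generic data, the series in Theorem 1 decides whether this extra constraint eventually ceases to matter.
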